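# Succinct Trade-off Curves That Compose

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic program for a multiobjective problem keeps an approximate Pareto set for every subproblem. The errors multiply from step to step, and the usual remedy makes the sets grow polynomially with the depth of the program. We ask whether a succinct trade-off curve can be chosen so that its error does not build up.

We consider acyclic programs with $d$ objectives, values in $[1,2^m]$, and solutions assembled in at most $n$ steps. We give a pruning rule that keeps $d^2\cdot O(m^2\log(dn)/\epsilon^2)^{d-1}$ points and leaves an $\epsilon$-Pareto set however often it is applied. It handles unions and all coordinatewise operations that do not magnify relative errors and that move each objective in one direction.

For a fixed number of minimization objectives combined by sums and maxima, a second rule keeps $k^{\lfloor d/2\rfloor}\,\mathrm{poly}(\log m,\log n,1/\epsilon)$ points. Here $k$ is the size of the smallest $\delta$-Pareto set of the set being pruned, and $\delta=\Theta(\epsilon/\log m)$. For deterministic rules the exponent $\lfloor d/2\rfloor$ is optimal, and even with two objectives no bound in terms of $k$, $\delta$ and $\epsilon$ alone is possible.

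## 1 Introduction

A database system may judge the plans for a query by their running time, memory and price. A parser may score a sentence under several models. In problems like these, a solution is assembled from solutions of subproblems, and a dynamic program keeps the trade-off curve of each subproblem. Exact curves can be exponentially large, so they have to be thinned along the way.

The standard substitute for the exact curve is an *$\epsilon$-Pareto set*, a subset that matches every solution within a factor $1+\epsilon$ in all objectives. For a fixed number $d$ of objectives with $m$-bit values, there is always one with $O(m/\epsilon)^{d-1}$ points [PY]. Vassilvitskii and Yannakakis [VY] observed that a given instance may need far fewer, and they sought algorithms whose output and running time are governed by the size $k$ of the smallest such set. With two objectives, they obtain at most $3k$ points from $O(k\log(m/\epsilon))$ calls to a general subroutine. Further bounds appear in [DY].

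These guarantees concern a curve that is thinned once. In a dynamic program the thinned curves are combined and thinned again, and after $D$ rounds the guarantee is only $(1+\epsilon)^D$. Approximation schemes therefore prune with tolerance about $\epsilon/D$ [Wo, TZ, TK], which allows the sets to be larger by a factor $D^{d-1}$. When objectives are added, one can instead restructure the program to reduce its depth [VSBR], at a polynomial cost in its size.

Is this loss inherent? Or is there one rule, looking only at the set in front of it, that can be applied after every step and still leave an $\epsilon$-Pareto set at the end? We say that such a rule *composes*. If one exists, how many points must it keep, compared with the smallest curve?

Section 2 defines the model. In Section 3 we give a rule that composes and keeps $d^2\cdot O(m^2\log(dn)/\epsilon^2)^{d-1}$ points, where $n$ bounds the number of steps that make up one solution. The rule does not need to know how solutions will be combined. The operations need only act on each objective separately, not magnify relative errors, and move each objective in one direction. For fixed $d$, an acyclic dynamic program of this kind can therefore be approximated with overhead $\mathrm{poly}(m,\log n,1/\epsilon)$ per step.

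In Section 4 we compare with the smallest curve, for fixed $d$ and minimization objectives combined by sums and maxima. We first prove three lower bounds for deterministic rules. With two objectives, no rule that composes can be constant-competitive, so the curves of [VY] and [DY] do not compose at any fixed tolerance. With three objectives, a rule of size polynomial in $k$, $\log m$ and $\log n$ exists only if $k$ is measured at a tolerance $\delta=O(\log\log m/\log m)$. With $d$ objectives, $\Omega(k^{\lfloor d/2\rfloor})$ points can be necessary. We then give a rule that keeps $k^{\lfloor d/2\rfloor}\,\mathrm{poly}(\log m,\log n,1/\epsilon)$ points, with $\delta=\Theta(\epsilon/\log m)$. The cost of composing is thus a polylogarithmic factor for two and three objectives, and a higher power of $k$ from four objectives on.

The analogous question for data streams is the subject of *mergeable summaries* [AC+]. For Pareto sets under unions alone, one point in each cell of a fixed grid suffices [LTDZ]. The approximation of a single sum of two curves is studied in [GKST]. The closest algorithmic work concerns restricted shortest paths, the two-objective routine used in [VY]. Its classical running time was improved in [ABK], and Ashvinkumar [As] has recently obtained a near-linear time approximation for directed graphs. We claim no improvement for shortest paths. A path grows by one edge at a time, whereas our operations combine two sets of solutions and need not be additive.

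Several of our tools are borrowed. Convexifying a Pareto curve by taking powers of the objectives is due to Li [Li]. Our rounding lemma is a multiplicative form of the familiar estimate for monotone interpolation schemes (compare [CL]). The dyadic hierarchy of Section 4.2 resembles the one used for offline incremental shortest paths in [GK]. The adversaries that narrow an interval in Section 4.1 follow the pattern of lower bounds for quantile summaries [CV].

## 2 Preliminaries

We identify a solution with its vector of $d\ge2$ positive objective values. All objectives are minimized unless we say otherwise. A vector $u$ *dominates* $v$ if $u\le v$ in every coordinate, and it *$c$-covers* $v$ if $u\le cv$. An $\epsilon$-Pareto set of a finite set $A$ is a subset that contains a $(1+\epsilon)$-cover of every point of $A$. We write $k_\epsilon(A)$ for the smallest size of such a subset. Throughout, $0<\epsilon,\delta\le1$ and $M=2^m$, with $m\ge2$ an integer.

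An *operation* has the form $\varphi(u,v)=(\varphi_1(u_1,v_1),\dots,\varphi_d(u_d,v_d))$, where each $\varphi_i$ maps pairs of positive numbers to positive numbers. We impose two conditions on the operations of a program.

**(P1)** For all $s,t,s',t'$, we have $\varphi_i(s',t')\le\max(1,s'/s,t'/t)\,\varphi_i(s,t)$.

**(P2)** Each objective $i$ is either *rising*, meaning that $\varphi_i(s,t)\ge\max(s,t)$ for all operations of the program, or *falling*, meaning that $\varphi_i(s,t)\le\min(s,t)$ for all of them.

Condition (P1) is the principle of near-optimality of [TK], which underlies the usual bound $(1+\epsilon)^D$. The rising case of (P2) is Knuth's condition of superiority [Kn]. Rising examples are $s+t$, $\max(s,t)$, $\sqrt{s^2+t^2}$, and $as+bt+c$ with $a,b\ge1$ and $c\ge0$. They may be mixed freely. A maximization objective is handled by replacing each value $t$ with $M/t$. This preserves (P1) and exchanges rising and falling.

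A *program* is a finite acyclic network of gates. Each gate $g$ has an *exact set* $U_g$, and there are four kinds of gates.

- An *input gate* holds a given nonempty finite set.
- A *union gate* computes $U_{g_1}\cup U_{g_2}$ from its predecessors $g_1,g_2$.
- A *combination gate* computes $\varphi(U_{g_1},U_{g_2})=\{\varphi(u,v):u\in U_{g_1},v\in U_{g_2}\}$, for its own operation $\varphi$.
- A *pruning gate* copies the set of its one predecessor.

Every vector of $U_g$ has a *derivation* from the inputs. A derivation at an input gate has size 1. Union and pruning gates leave the size unchanged. A combination gate joins derivations of sizes $\nu_1,\nu_2$ into one of size $\nu_1+\nu_2+1$. In an *$(m,n)$-program*, all exact sets lie in $[1,M]^d$ and each of their vectors has a derivation of size at most $n$. The number of gates and the depth are unrestricted.

A *pruning rule* is a deterministic map that sends each finite set to a subset. It may depend on parameters such as $m$, $n$ and $\epsilon$. If we evaluate the program and apply the rule at every pruning gate, we obtain sets $S_g\subseteq U_g$. The rule *composes with ratio $\rho$* on a class of programs if, at every gate of every program in the class, each vector of $U_g$ is $\rho$-covered by a vector of $S_g$.

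## 3 General Operations

Section 3.1 describes the rule and bounds its size. Section 3.2 proves that it composes, and Section 3.3 gives the consequences for running times.

### 3.1 The Pruning Rule

Let
$$p=\left\lceil \frac4\epsilon\ln(2d^2n^2)\right\rceil,\qquad \theta=1+\frac{\epsilon}{4m}.$$
Let $\mathcal G$ be the grid of vectors whose coordinates are integer powers of $\theta$. For a finite nonempty set $A$ of positive vectors and a positive vector $z$, consider the linear program
$$\Phi_A(z)=\max\Big\{\sum_{a\in A}\mu_a\;:\;\mu\ge0,\ \ \sum_{a\in A}\mu_a a_i^p\le z_i\ \text{ for } i=1,\dots,d\Big\}.$$
Three properties follow from the definition.

- $\Phi_A$ is concave, and $\Phi_A(\lambda z)=\lambda\Phi_A(z)$ for $\lambda>0$.
- If every point of $B$ is dominated by a point of $A$, then $\Phi_A\ge\Phi_B$.
- $\Phi_A(z)\ge1$ if and only if some random point $X$ of $A$ has $\mathbb E X_i^p\le z_i$ for all $i$.

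Call $S\subseteq A$ *faithful* if $\Phi_S(z)=\Phi_A(z)$ for all $z\in\mathcal G$. Let $L=\lceil\log_\theta M^p\rceil$, so that $L=O(m^2\log(dn)/\epsilon^2)$.

> **HULL**($A$):
> For each $z\in\mathcal G$ with $\min_i z_i=1$ and $\max_i z_i\le\theta^L$, find a basic optimal solution $\mu$ of the program $\Phi_A(z)$.
> Return the points $a$ that have $\mu_a>0$ in at least one of these solutions.

Geometrically, the rule raises all coordinates to the power $p$ and forms the region on and above the convex hull. It then keeps the points needed to preserve the places where the rays through $\mathcal G$ enter that region.

**Lemma 1.** *For $A\subseteq[1,M]^d$, the set HULL($A$) is faithful and has at most $d^2(L+1)^{d-1}$ points.*

*Proof.* The rule solves at most $d(L+1)^{d-1}$ linear programs, and a basic solution has at most $d$ nonzero entries.

For faithfulness, take any $z\in\mathcal G$. By homogeneity we may assume $\min_i z_i=1$. Since all values are at least 1, every feasible $\mu$ has $\sum_a\mu_a\le1$. Hence $\sum_a\mu_a a_i^p\le M^p\le\theta^L$ for every $i$. Replacing each $z_i$ by $\min(z_i,\theta^L)$ therefore leaves the feasible region unchanged, and it gives one of the programs solved by the rule. □

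### 3.2 Analysis

An invariant of the form "$S$ contains a point within a given factor of $u$" is weakened by every pruning. We use instead an invariant that refers only to the values of $\Phi$ on the grid, so that pruning does not affect it. All the loss then occurs at combination gates, and we charge it to the distance by which the objectives move.

Let $\sigma_i(t)=t$ if objective $i$ is rising, and $\sigma_i(t)=M/t$ if it is falling. For $u\in[1,M]^d$ and $\nu\ge1$, put
$$\alpha_i(u,\nu)=\nu u_i^p\,\big(\nu\,\sigma_i(u_i)^p\big)^{\theta-1}.$$
Note that $\alpha_i(u,\nu)\ge\nu u_i^p$. We say that $A$ *secures* $(u,\nu)$ if
$$\Phi_A(z)\ \ge\ \Big(\sum_{i=1}^d\frac{\alpha_i(u,\nu)}{z_i}\Big)^{-1}\qquad\text{for all }z\in\mathcal G .$$
This property passes to supersets and to faithful subsets.

**Lemma 2.** *Let $u\in[1,M]^d$ and $1\le\nu\le n$.*

*1. If a point of $A$ dominates $u$, then $A$ secures $(u,\nu)$.*

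*2. If $A$ secures $(u,\nu)$, then a point of $A$ $(1+\epsilon)$-covers $u$.*

*Proof.* Write $\alpha_i=\alpha_i(u,\nu)$.

1. Using only the dominating point gives $\Phi_A(z)\ge\min_i z_i/u_i^p\ge\min_i z_i/\alpha_i$. This is at least the required bound.

2. Choose $z\in\mathcal G$ with $d\alpha_i\le z_i<\theta d\alpha_i$ for all $i$. Then $\Phi_A(z)\ge1$, so some random point $X$ of $A$ has $\mathbb E\sum_i X_i^p/z_i\le d$. Thus some $a\in A$ has $a_i^p\le dz_i$ for all $i$. Since $\theta\le2$,
$$a_i^p\le 2d^2\alpha_i\le 2d^2n^2\,u_i^p\,M^{p(\theta-1)}.$$
Taking $p$th roots gives $a_i/u_i\le e^{\epsilon/4}\,2^{\epsilon/4}\le1+\epsilon$. □

The next lemma rounds a number to the grid without bias. The error in its reciprocal vanishes as the number approaches 1.

**Lemma 3.** *For every $r>0$ there is a random variable $\xi$, taking at most two values, both integer powers of $\theta$, such that*
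$$\mathbb E\,\xi=r,\qquad \mathbb E[1/\xi]\le r^{-1}\max(r,1/r)^{\theta-1}.$$

*Proof.* Suppose $r\le1$. Write $r=\theta^{-j}s$ with $j\ge0$ an integer and $1/\theta<s\le1$. Let $\zeta\in\{1,1/\theta\}$ have mean $s$, and put $\xi=\theta^{-j}\zeta$. At both values of $\zeta$ we have $1/\zeta=1+\theta(1-\zeta)$. Hence $\mathbb E[1/\zeta]=1+\theta(1-s)\le s^{-\theta}$, because a convex function lies above its tangent. Therefore $\mathbb E[1/\xi]\le r^{-1}(1/s)^{\theta-1}\le r^{-1}(1/r)^{\theta-1}$.

Suppose $r>1$. Write $r=\theta^js$ with $j\ge0$ an integer and $1\le s<\theta$. Let $\zeta\in\{1,\theta\}$ have mean $s$, and put $\xi=\theta^j\zeta$. Now $\mathbb E[1/\zeta]=1-(s-1)/\theta\le s^{-1/\theta}$. Therefore $\mathbb E[1/\xi]\le r^{-1}s^{1-1/\theta}\le r^{-1}r^{\theta-1}$. □

**Lemma 4.** *Suppose that $B$ secures $(u,\nu_1)$ and $C$ secures $(v,\nu_2)$. Let $\varphi$ satisfy (P1) and (P2), let $x=\varphi(u,v)\in[1,M]^d$, and let $\nu=\nu_1+\nu_2+1$. Then $\varphi(B,C)$ secures $(x,\nu)$.*

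*Proof.* Fix $z\in\mathcal G$ and let $\lambda=\sum_i\alpha_i(x,\nu)/z_i$. We must find a random point of $\varphi(B,C)$ whose $p$th moments are at most $\lambda z$.

Let $r_i=\nu_1u_i^p/(\nu x_i^p)$. By (P2), $\max(u_i/x_i,\,x_i/u_i)=\sigma_i(x_i)/\sigma_i(u_i)$. Hence
$$\max(r_i,1/r_i)\le\frac{\nu\,\sigma_i(x_i)^p}{\nu_1\,\sigma_i(u_i)^p}.$$
Let $\xi_i$ be the variable that Lemma 3 gives for $r_i$. Substituting in the definition of $\alpha_i$, we obtain
$$\alpha_i(u,\nu_1)\,\mathbb E[1/\xi_i]\le\alpha_i(x,\nu).$$
The random vector $Z=(z_1\xi_1,\dots,z_d\xi_d)$ lies in $\mathcal G$. We apply in turn the concavity of $\Phi_B$, the hypothesis on $B$, and the convexity of $t\mapsto1/t$:
$$\Phi_B(\mathbb EZ)\ \ge\ \mathbb E\,\Phi_B(Z)\ \ge\ \mathbb E\Big[\Big(\sum_i\frac{\alpha_i(u,\nu_1)}{z_i\xi_i}\Big)^{-1}\Big]\ \ge\ \frac1\lambda .$$
So there is a random point $X$ of $B$ with $\mathbb EX_i^p\le\lambda r_iz_i$ for all $i$.

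Put $\kappa_i=\lambda z_i/(\nu x_i^p)$. The bound on $X$ reads $\mathbb E(X_i/u_i)^p\le\nu_1\kappa_i$. In the same way, there is a random point $Y$ of $C$, independent of $X$, with $\mathbb E(Y_i/v_i)^p\le\nu_2\kappa_i$. Also $\kappa_i\ge1$, since $\lambda z_i\ge\alpha_i(x,\nu)\ge\nu x_i^p$. By (P1),
$$\mathbb E\,\varphi_i(X_i,Y_i)^p\le x_i^p\Big(1+\mathbb E(X_i/u_i)^p+\mathbb E(Y_i/v_i)^p\Big)\le x_i^p\,\nu\kappa_i=\lambda z_i .$$
Thus $\varphi(X,Y)$ is the required point. □

**Theorem 5.** *HULL composes with ratio $1+\epsilon$ on all $(m,n)$-programs that satisfy (P1) and (P2). It keeps at most $d^2\cdot O(m^2\log(dn)/\epsilon^2)^{d-1}$ points.*

*Proof.* We claim that if $u$ has a derivation of size $\nu\le n$ at gate $g$, then $S_g$ secures $(u,\nu)$. We use induction along the derivation. Input gates are handled by Lemma 2(1), and union gates by inclusion. Combination gates are handled by Lemma 4, and pruning gates by Lemma 1. Lemma 2(2) now gives the ratio, and Lemma 1 gives the size. □

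Randomness appears only in the analysis. The rule is deterministic, and the points it keeps are actual solutions.

### 3.3 Applications

**Corollary 6.** *Fix $d$. Consider an $(m,n)$-program with $s$ gates and singleton inputs that satisfies (P1) and (P2). Suppose that its values are rationals of $O(m)$ bits and that its operations take time polynomial in $m$. Then $\epsilon$-Pareto sets for all its gates can be computed in total time $s\cdot\mathrm{poly}(m,\log n,1/\epsilon)$.*

*Proof.* We may assume that $1/\epsilon$ is an integer. Insert a pruning gate after every gate. Each set that is formed has size at most the square of the bound in Theorem 5. The linear programs have number, dimensions and bit length polynomial in $m$, $\log n$ and $1/\epsilon$. □

For example, take a fixed context-free grammar in Chomsky normal form whose productions carry $d$ positive integer costs. Consider the parses of a string of length $w$, with costs polynomially bounded in $w$. The standard parsing program has $O(w^3)$ gates, $n=O(w)$ and $m=O(\log w)$. We obtain an $\epsilon$-Pareto set in time $w^3\,\mathrm{poly}(\log w,1/\epsilon)$ for every fixed $d$. Pruning with tolerance $\epsilon/w$ would allow $(w\log w/\epsilon)^{d-1}$ points in each table entry, up to a constant factor.

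## 4 Sums and Maxima

We now ask how many points a rule must keep from a set that has a small approximate Pareto set. In this section $d$ is fixed and all objectives are minimized. A *sum–max program* is one in which every $\varphi_i$, at every gate, is $s+t$ or $\max(s,t)$. Section 4.1 gives lower bounds, which use only sums. Section 4.2 gives the rule, and Section 4.3 strengthens its guarantee for two objectives.

### 4.1 Lower Bounds

The three constructions have the same form. We start with an input set $S_0$. In step $t=1,\dots,T$ we choose input sets $B_t,C_t$, form
$$A_t=(S_{t-1}+B_t)\cup C_t,$$
and prune $A_t$ to $S_t$. Since the rule is deterministic, we may choose $B_t$ and $C_t$ after seeing $S_{t-1}$. The set $C_t$ will be a small $\delta$-Pareto set of $A_t$. All derivations have size at most $2T+1$. Each construction extends to more objectives if we append coordinates equal to 1 to all input vectors.

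**Theorem 7.** *Let $d\ge2$. For all $K\ge1$, $\rho\ge1$ and $\delta$, there are $m,n$ with the following property. Every rule that composes with ratio $\rho$ on sum–max $(m,n)$-programs keeps more than $K$ points of some set $A$ with $k_\delta(A)\le2$.*

*Proof.* Suppose that the rule keeps at most $K$ points of every such set. Let $G=\lceil2\rho\rceil$, let $c_i=G^{K+1-i}$ for $0\le i\le K+1$, and let $T=\lceil c_0/\delta\rceil$. Choose an integer $\Lambda>\rho(T+1)$. Start with $S_0=\{(1,T)\}$.

After $t$ steps, with $W=(K+2)^{T-t}$, we will have integers $l\ge0$ and $D\ge t$ such that:

(i) every $(x,y)\in S_t$ with $x<\Lambda^{l+W}$ has $y\ge T+GD$;

(ii) the exact set contains a vector that dominates $((t+1)\Lambda^l,\ T+D)$.

Initially $l=D=0$. For the next step, put $e_i=l+iW/(K+2)$ and take
$$B_{t+1}=\{(\Lambda^{e_i},c_i):0\le i\le K+1\},\qquad C_{t+1}=\{(1,\,T+GD+c_0),\ (\Lambda^{l+W},1)\}.$$
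The second point of $C_{t+1}$ dominates all vectors with $x\ge\Lambda^{l+W}$. The first point $(1+\delta)$-covers the others, by (i) and because $c_0\le\delta T$. So at most $K$ points are kept.

Hence, for some $i\in\{1,\dots,K+1\}$, no kept point has $\Lambda^{e_i}\le x<\Lambda^{e_{i+1}}$. A kept point with $x<\Lambda^{e_{i+1}}$ is then either the first point of $C_{t+1}$ or a sum that uses an index below $i$. In both cases $y\ge T+GD+c_{i-1}=T+G(D+c_i)$. Replace $l$ by $e_i$ and $D$ by $D+c_i$. This restores (i), and adding $(\Lambda^{e_i},c_i)$ to the exact vector restores (ii).

At the end $W=1$ and $D\ge T$. A point of $S_T$ that $\rho$-covers the vector in (ii) has $x<\Lambda^{l+1}$. By (i) it has $y>GD\ge\rho(T+D)$, a contradiction. All numbers used are bounded in terms of $K$, $\rho$ and $\delta$. □

With three objectives the dependence on $m$ becomes polynomial, as long as $\delta$ is constant.

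**Theorem 8.** *Let $d\ge3$, $K\ge1$ and $T=\lceil3/\delta\rceil$. Suppose that $n\ge2T+1$ and $m\ge2(K+1)^T\log_2(2T+3)$. Every rule that composes with ratio 2 on sum–max $(m,n)$-programs keeps more than $K$ points of some set $A$ with $k_\delta(A)\le3$.*

*Proof.* Suppose not. Let $\Lambda=2T+3$, $Y_t=T(1+\delta)^t$ and $S_0=\{(1,1,T)\}$. After $t$ steps, with $W=(K+1)^{T-t}$, we will have integers $l,l'\ge0$ such that:

(i) every $(x,x',y)\in S_t$ with $x<\Lambda^{l+W}$ and $x'<\Lambda^{l'+W}$ has $y\ge Y_t$;

(ii) the exact set contains a vector that dominates $((t+1)\Lambda^l,\ (t+1)\Lambda^{l'},\ T+t)$.

Initially $l=l'=0$. For the next step, put $W'=W/(K+1)$, $e_i=l+iW'$ and $e'_i=l'+(K-i)W'$. Take
$$B_{t+1}=\{(\Lambda^{e_i},\Lambda^{e'_i},1):0\le i\le K\},$$
$$C_{t+1}=\{(1,1,Y_{t+1}),\ (\Lambda^{l+W},1,1),\ (1,\Lambda^{l'+W},1)\}.$$
By (i), $C_{t+1}$ is a $\delta$-Pareto set of $A_{t+1}$, so at most $K$ points are kept.

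The $K+1$ rectangles $[\Lambda^{e_i},\Lambda^{e_i+W'})\times[\Lambda^{e'_i},\Lambda^{e'_i+W'})$ are disjoint. One of them, say the $i$th, contains the projection of no kept point. A sum with $x<\Lambda^{e_i+W'}$ and $x'<\Lambda^{e'_i+W'}$ must use the $i$th point of $B_{t+1}$, so it projects into that rectangle. The only kept point that can satisfy these two inequalities is therefore $(1,1,Y_{t+1})$. Replacing $(l,l')$ by $(e_i,e'_i)$ restores (i) and (ii).

At the end $W=1$. By (i), a point of $S_T$ that 2-covers the vector in (ii) has $y\ge Y_T\ge8T$. But it must have $y\le4T$, a contradiction. All values are at most $\Lambda^{(K+1)^T+1}\le M$. □

Taking $n=m$ in Theorem 8, we see that a bound polynomial in $k_\delta(A)$, $\log m$ and $\log n$ requires $\delta=O(\log\log m/\log m)$.

The last construction hides a small improvement in each of many gaps between the points of a small curve.

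**Theorem 9.** *Let $r=\lfloor d/2\rfloor$, $q\ge1$ and $\rho\ge1$. There is an absolute constant $c$ such that the following holds when $n\ge c\rho/\delta$ and $m\ge cq\log(2\rho/\delta)$. Every rule that composes with ratio $\rho$ on sum–max $(m,n)$-programs keeps more than $q^r/(4\rho)$ points of some set $A$ with $k_\delta(A)\le r(q+1)$.*

*Proof.* Suppose not. We may assume $d=2r$. Let
$$G=\lfloor3\rho\rfloor+1,\qquad T=\lceil G/\delta\rceil,\qquad Y_t=T+tG,\qquad \Lambda=Y_T+1.$$
Then $G\le4\rho$, $T\ge G$ and $\Lambda>\rho(T+1)$.

Write a vector as $(x,y)$, where $y$ is its last coordinate. The part $x$ consists of $r-1$ pairs of coordinates followed by one single coordinate. For each index $\iota\in\{1,\dots,q\}^r$, let $x(\iota)$ have $s$th pair $(\Lambda^{\iota_s},\Lambda^{q+1-\iota_s})$ and single coordinate $\Lambda^{\iota_r}$. Let $y(\iota)=\Lambda^{q+1-\iota_r}$. A vector $(x,y)$ is *under* $\iota$ if $x<\Lambda x(\iota)$ in every coordinate.

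The set $C_t$ consists of $r(q+1)$ points of two kinds.

- For $1\le j\le q+1$, the $j$th *base point* has all pairs equal to $(1,1)$, single coordinate $\Lambda^j$, and $y=Y_t\Lambda^{q+1-j}$.
- For $1\le s<r$ and $0\le e\le q$, a *blocker* has $s$th pair $(\Lambda^{e+1},\Lambda^{q+1-e})$ and all other coordinates 1.

No blocker is under any index. A base point under $\iota$ has $y\ge Y_t\,y(\iota)$.

Let $S_0=C_0$. Say that $\iota$ is *held* at time $t$ if $S_t$ contains a vector under $\iota$ with $y<Y_t\,y(\iota)$. No index is held at time 0. The set $B_t$ contains one vector $b_t(\iota)$ for each index. It is $(x(\iota),G\,y(\iota))$ if $\iota$ is held at time $t-1$, and $(x(\iota),y(\iota))$ otherwise.

*Claim.* Every vector of $A_t$ under $\iota$ has $y\ge(Y_t-G)\,y(\iota)$. If it has $y<Y_t\,y(\iota)$, then it is a sum that uses $b_t(\iota)$.

Both statements hold for the points of $C_t$, and hence for $S_0$. Consider a sum $a+b_t(\iota')$ under $\iota$. Both terms are under $\iota$. If $\iota'\ne\iota$, then the two indices agree in their first $r-1$ entries and $\iota'_r<\iota_r$. So $y\ge\Lambda y(\iota)>Y_t\,y(\iota)$.

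Now let $\iota'=\iota$. If $\iota$ is not held at time $t-1$, then $a$ alone contributes at least $Y_{t-1}\,y(\iota)$. If it is held, then by induction $a$ contributes at least $(Y_{t-1}-G)\,y(\iota)$, and $b_t(\iota)$ contributes $G\,y(\iota)$. Since $Y_{t-1}=Y_t-G$, the claim follows.

Next we check that $C_t$ is a $\delta$-Pareto set of $A_t$. Consider a sum $a+b_t(\iota)$, which satisfies $x\ge x(\iota)$.

- If it is under $\iota$, then base point $\iota_r$ $(1+\delta)$-covers it, by the claim and because $G\le\delta T\le\delta(Y_t-G)$.
- If a coordinate of its $s$th pair is at least $\Lambda$ times that of $x(\iota)$, then the blocker for this pair with $e=\iota_s$ or $e=\iota_s-1$ dominates it.
- If its single coordinate is at least $\Lambda^{\iota_r+1}$, then base point $\iota_r+1$ dominates it, because $y\ge y(\iota)>Y_t\Lambda^{q-\iota_r}$.

Hence $|S_t|\le q^r/G$ for every $t\ge1$. By the claim, a vector that makes $\iota$ held satisfies $x(\iota)\le x<\Lambda x(\iota)$, and these inequalities determine $\iota$. So at most $q^r/G$ indices are held at any time. Some index $\iota$ is therefore held at no more than $T/G$ of the times $0,\dots,T-1$.

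Add $b_1(\iota),\dots,b_T(\iota)$ to base point $\iota_r$ of $S_0$. The result is an exact vector with $x\le(T+1)x(\iota)$ and $y\le3T\,y(\iota)$. A point of $S_T$ that $\rho$-covers it is under $\iota$. By the claim, that point has
$$y\ge(Y_T-G)\,y(\iota)\ge TG\,y(\iota)>3\rho T\,y(\iota),$$
a contradiction. All values are at most $\Lambda^{q+2}$, which accounts for the condition on $m$. □

### 4.2 Algorithm

The rule keeps a smallest $\delta$-Pareto set, together with the points that HULL selects in certain windows of the objective space. Theorem 9 indicates where these windows must be: in the gaps between the points of the small curve. Let
$$h=\lceil\log_2m\rceil,\qquad J=2^h,\qquad \delta=\frac{\epsilon}{4dh+4}.$$
Then $(1+\delta)^{2dh+2}\le1+\epsilon\le2$. Let $N$ be the least power of two with $N\ge n/\delta$. Note that $N\ge4$, and put $M'=4N^2$.

A *window* is a vector $j\in\{1,\dots,J\}^d$. Its *floor* $\tau(j)$ has coordinates $\tau_i(j)=N^{j_i-2}$. A vector $a$ is seen in the window through the clipping map
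$$\pi_j(a)_i=\min\big(M',\ \max(1,\ a_i/\tau_i(j))\big).$$
Inside a window we use Section 3 with $\delta$ in place of $\epsilon$ and $M'$ in place of $M$, and with all objectives rising. With these parameters HULL keeps at most
$$F=O\big(\log^3(n/\delta)/\delta^2\big)^{d-1}$$
points.

We arrange the windows in a dyadic hierarchy. For $1\le t\le J$, let $2^s$ be the largest power of two dividing $t$. The *depth* of $t$ is $h-s$. If $t<J$, its *parent* is $t^+=t+2^s$, which is at most $J$ and has smaller depth. The *level* $\ell(j)$ of a window is the sum of the depths of its entries, so $\ell(j)\le dh$.

For a finite nonempty set $O$, call $c\in(0,\infty]^d$ *empty* if no point of $O$ is strictly smaller than $c$ in every coordinate. A *corner* of $O$ is a maximal empty vector. Corners are also known as local upper bounds or maximal empty orthants. We use two facts about them.

First, if no point of $O$ dominates $b$, then some corner is strictly larger than $b$ in every coordinate. To see this, increase $b$ slightly to an empty vector, and then increase its coordinates one at a time as far as possible.

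Second, for fixed $d$, a set of $k$ points has $O(k^{\lfloor d/2\rfloor})$ corners [KRSV, KLV]. The bound for points in general position implies the general one, since every corner is a limit of corners of slightly perturbed sets.

A corner $c$ *activates* the window $j$ if, for every $i$,
$$N^{j_i-2}<c_i,\qquad\text{and}\qquad c_i\le N^{j_i^+}\ \text{ unless } j_i=J .$$

> **WINDOWS**($A$):
> Let $O$ be a smallest $\delta$-Pareto set of $A$, and set $S=O$.
> For each window $j$ activated by a corner of $O$, add to $S$ one preimage in $A$ of each point of HULL($\pi_j(A)$).
> Return $S$.

**Lemma 10.** *A corner activates at most $(h+2)^d$ windows.*

*Proof.* Fix a coordinate $i$ and let $t=\log_Nc_i$. If $t=\infty$, only $j_i=J$ is possible. Otherwise, a value $j_i<J$ of depth $h-s$ must be an odd multiple of $2^s$ in the interval $[t-2^s,\,t+2)$. There are at most two such numbers for $s=0$, and at most one for each $s=1,\dots,h-1$. Together with $J$, this leaves at most $h+2$ choices. □

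A window may be active at some pruning gates and inactive at others. The next lemma shows that an inactive window can recover its guarantee from a window of lower level. Errors therefore accumulate only along the hierarchy, whose height is $dh$.

**Lemma 11.** *Run a sum–max $(m,n)$-program with the rule WINDOWS, and let $j$ be a window. Suppose that $u$ has a derivation of size $\nu\le n$ at gate $g$, and that $u_i\le N^{j_i}$ for all $i$. Then $S_g$ contains a point that dominates*
$$(1+\delta)^{2\ell(j)+1}\,\big(u+\nu\,\tau(j)\big).$$

*Proof.* We use induction on the level, proving the statement for all gates at once. Fix $j$, and write $\ell=\ell(j)$, $\tau=\tau(j)$, $\pi=\pi_j$ and $\beta=(1+\delta)^{2\ell}$. For a pair $(u,\nu)$ as in the statement, define
$$\hat u_i=\beta\,(u_i/\tau_i+\nu).$$
Then $\hat u_i\ge1$ and $(1+\delta)\hat u_i\le2(N^2+n)<M'$.

It suffices to show that $\pi(S_g)$ secures $(\hat u,\nu)$. For then Lemma 2(2) gives $a\in S_g$ with $\pi(a)\le(1+\delta)\hat u$. No coordinate of $\pi(a)$ equals $M'$, so $a_i/\tau_i\le\pi(a)_i$ for all $i$, and $a$ is the required point. We prove the securing property by a second induction, along the derivation.

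*Input and union gates.* At an input gate we have $\pi(u)\le\hat u$, and Lemma 2(1) applies. At a union gate the property passes to the larger set.

*Combination gates.* Let $u=\varphi(v,w)$, where $v$ and $w$ have derivations of sizes $\nu_1$ and $\nu_2$, and $\nu=\nu_1+\nu_2+1$. Since $v,w\le u$, the inner induction hypothesis applies to both. By Lemma 4, the set $\varphi(\pi(S_{g_1}),\pi(S_{g_2}))$ secures $(\varphi(\hat v,\hat w),\nu)$.

For both sums and maxima we have
$$\varphi(\hat v,\hat w)\le\hat u\qquad\text{and}\qquad \pi(\varphi(a,b))\le\varphi(\pi(a),\pi(b))\ \text{ for all } a,b.$$
By the second inequality, $\pi(S_g)$ secures $(\varphi(\hat v,\hat w),\nu)$. By the first, it secures $(\hat u,\nu)$, because $\alpha_i$ increases with its first argument when the objective is rising.

*Pruning gates.* Let $A=S_{g_1}$ be the set being pruned, and let $O$ be the $\delta$-Pareto set chosen by the rule. If $j$ is activated, then $\pi(S_g)$ contains a faithful subset of $\pi(A)$, and we are done.

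Suppose that $j$ is not activated. We show that some $o\in O$ dominates $b=\beta(u+\nu\tau)$. This gives $\pi(o)\le\hat u$, and Lemma 2(1) then applies.

If there is no such point, take a corner $c$ strictly larger than $b$. Every coordinate of $c$ exceeds that of $\tau$, yet $c$ does not activate $j$. So there is an $i$ with $j_i<J$ and $c_i>N^{j_i^+}$. Let $j'$ be $j$ with its $i$th entry replaced by $j_i^+$. Its level is at most $\ell-1$.

Apply the outer induction hypothesis to the window $j'$ at gate $g_1$. It gives a point of $A$ that dominates $(1+\delta)^{2\ell-1}(u+\nu\tau(j'))$. Hence some $o\in O$ dominates $b'=\beta(u+\nu\tau(j'))$. The vectors $b'$ and $b$ agree outside coordinate $i$, and
$$b'_i\le2\big(N^{j_i}+nN^{j_i^+-2}\big)\le4N^{j_i^+-1}\le N^{j_i^+}<c_i .$$
So $o$ is strictly smaller than $c$ in every coordinate, contradicting the emptiness of $c$. □

**Theorem 12.** *Fix $d$, and let $\delta=\epsilon/(4d\lceil\log_2m\rceil+4)$. WINDOWS composes with ratio $1+\epsilon$ on sum–max $(m,n)$-programs. From a set $A$ with $k=k_\delta(A)$ it keeps*
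$$O\Big(k^{\lfloor d/2\rfloor}\,(\log m)^d\,\big(\log^3(n/\delta)/\delta^2\big)^{d-1}\Big)$$
*points.*

*Proof.* Let $u\in U_g$ have a derivation of size $\nu\le n$. Since $N^J\ge M$, there is a window $j$ with $N^{j_i-1}\le u_i\le N^{j_i}$ for all $i$. Then $\nu\tau_i(j)\le\delta N^{j_i-1}\le\delta u_i$. By Lemma 11, some point of $S_g$ covers $u$ within the factor $(1+\delta)^{2dh+2}\le1+\epsilon$.

The rule keeps the $k$ points of $O$ and at most $F$ points for each activated window. By Lemma 10, there are $O(k^{\lfloor d/2\rfloor})(h+2)^d$ such windows. □

The exponent of $k$ cannot be lowered. Fix $\epsilon$ and let $n=m$. Theorem 9 applies with $\rho=1+\epsilon$, the same $\delta$, and $q=\Theta(m/\log\log m)$. For these parameters, all the other factors in Theorem 12 are $q^{o(1)}$.

The proof of composition uses only that $O$ is a $\delta$-Pareto set. To obtain a polynomial-time rule, we may compute $O$ by the greedy set cover algorithm, which replaces $k$ in the bound by $k(1+\ln|A|)$. The corners can be listed in polynomial time, because each of their finite coordinates is a coordinate of a point of $O$. For $d=2$ a smallest set $O$ can be computed exactly by a greedy scan [VY, DY].

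### 4.3 Two Objectives

Theorem 12 measures the rule against the set that it is given, at tolerance $\delta$. With two objectives we can measure it against the exact set of the subproblem, at the original tolerance $\epsilon$.

**Corollary 13.** *Let $d=2$. At every pruning gate $g$ of a sum–max $(m,n)$-program, WINDOWS keeps at most $k_\epsilon(U_g)\cdot\mathrm{poly}(\log m,\log n,1/\epsilon)$ points.*

*Proof.* Let $A\subseteq U_g$ be the set being pruned. By Theorem 12 it is an $\epsilon$-Pareto set of $U_g$. It suffices to show that $k_\delta(A)=O(\epsilon/\delta)\,k_\epsilon(U_g)$.

Let $o$ be a point of a smallest $\epsilon$-Pareto set of $U_g$, and choose $a\in A$ with $a\le(1+\epsilon)o$. Consider a point $v\in A$ that is $(1+\epsilon)$-covered by $o$ but not dominated by $a$. In one of the two coordinates it satisfies
$$o_i/(1+\epsilon)\le v_i<(1+\epsilon)o_i .$$
Divide each of these two ranges into $O(\epsilon/\delta)$ intervals whose endpoints have ratio at most $1+\delta$. Among the points of $A$ in each interval, select one whose other coordinate is smallest. The selected points and $a$ together $(1+\delta)$-cover all points of $A$ that $o$ covers. Taking the union over all $o$ proves the bound. □

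## 5 Conclusions

The error of an approximate Pareto set need not grow with the depth of the dynamic program that computes it. For acyclic programs satisfying (P1) and (P2), one rule maintains an $\epsilon$-Pareto set at every gate, and its size depends only logarithmically on the number of steps in a solution. For sums and maxima, the size can be tied to that of the smallest curve. The exponent $\lfloor d/2\rfloor$ then reflects the number of corners of that curve: Theorem 9 hides improvements there, and the rule of Theorem 12 looks for them there.

Several questions remain. Our rules use about $(1/\epsilon)^{2(d-1)}$ points, whereas a curve that is thinned only once needs $(1/\epsilon)^{d-1}$. We do not know whether the square is necessary. For $d\ge3$, can a rule be measured against the exact set of each subproblem, as in Corollary 13? Can randomized rules avoid the lower bounds of Section 4.1? Finally, condition (P2) excludes averaging, which arises in stochastic problems. It would be interesting to know whether succinct curves compose under that operation.
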